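\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Regret Analysis for Dynamic Assortment Planning\\ Under Nested Logit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each of $T$ periods, a seller chooses which products to display from $M$ nests, and a customer responds according to a nested logit model with unknown parameters. Chen, Shi, Wang, and Zhou (2021) gave an upper confidence bound (UCB) policy with regret $O(\sqrt{MKTL}+MKUL^2+1)$. Here $K$ is the number of candidate assortments per nest, $U$ bounds the nest-level utilities, and $L=\ln(2MKT)$. We give a short proof of this theorem, for the same policy with the same tuning. Its only probabilistic tool is Hoeffding's inequality, and it treats small and large utilities in one calculation. A separate potential argument then improves the bound to $O(\sqrt{MKTL}+MKUL)$, with an absolute constant for every $U>0$.
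\end{abstract}

\section{Introduction}

A retailer with little sales history has to learn what customers want while selling to them. When products fall into categories, demand is commonly described by the \emph{nested logit model}, in which a customer picks a category (a nest) and then a product in it. A learning policy is judged by its \emph{regret}, the expected revenue it loses relative to a seller who knows the model.

Chen et al.\ (2021) designed a UCB policy for this problem. Their main result (their Theorem~1) is
\begin{equation}\label{eq:target}
\Reg=O\bigl(\sqrt{MKTL}+MKUL^2+1\bigr),\qquad L=\ln(2MKT).
\end{equation}
Two features make this harder than its counterpart for the multinomial logit (MNL) model. The mean revenue of a nest is unknown, and the utility of a nest may be large, although the leading term must not depend on $U$. The original proof uses six lemmas, three corollaries, and four tail bounds for geometric variables taken from Agrawal et al.\ (2019).

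The main contribution of this paper is a proof of \eqref{eq:target} from three short lemmas and one summation. The outline is the usual one for UCB policies. The savings come from the following points.
\begin{enumerate}
\item One coin per assortment: The policy's utility estimate $\hat u$ is the empirical odds of a coin. The Chernoff--Hoeffding bound for that coin controls $|\sqrt{\hat u}-\sqrt u|$ by one formula for all $u$. Geometric variables, their tail bounds, and the split into $u\le1$ and $u>1$ are no longer needed.

\item Comparison with a single nest: The optimum earns at least as much as any one nest offered alone. This one-line remark discounts an error in $u$ by $1/(1+u)$, which is what keeps $U$ out of the leading term.

\item One error term, counted at no-purchases: We weight the error in a mean revenue by the optimistic utility instead of the true one. No lower bound on the number of sales is then needed, and both estimation errors fit under one deterministic function. Charging it to no-purchase periods removes epoch lengths from the analysis.
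\end{enumerate}
Our second contribution is to replace $MKUL^2$ by $MKUL$ (Theorem~\ref{thm:sharp}). This takes two more lemmas, which the first proof does not use.

\subsection{Related Works}

For known parameters, Davis et al.\ (2014) showed that it suffices to offer the highest-revenue products of each nest. The linearization of expected revenue in Eq.~\eqref{eq:linear} below is standard in fractional programming; see Rusmevichientong et al.\ (2010) for its use with assortments.

For unknown MNL parameters, Agrawal et al.\ (2019) introduced the device of repeating an offer until a no-purchase. Chen et al.\ (2021) extended it to nests. We keep two steps from these papers: the proof that the optimistic optimum exceeds the true one, and the final use of Cauchy--Schwarz against the total number of sales.

Viewing ``product versus no-purchase'' as a coin is also not new. Saha and Gaillard (2024) build policies on it, using Bernstein bounds, and they too exchange choice probabilities for indicators. Chen et al.\ (2026) use the same coin in models with position effects. Both papers study other policies and assume known revenues. The leading term in the first has an extra factor when utilities are large, and the second assumes utilities at most one, so neither gives \eqref{eq:target}. The comparison of Kullback--Leibler divergence with Hellinger affinity that we apply to the coin is classical (Tsybakov 2009, Chapter~2). We know of no earlier proof of \eqref{eq:target} besides the original.

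\subsection{Notation and organization}

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $\kl(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. Section~\ref{sec:model} sets up the model. Section~\ref{sec:ucb} recalls the policy and derives \eqref{eq:target}, Section~\ref{sec:sharp} sharpens the bound, and Section~\ref{sec:concl} concludes. All lemmas are proved in full after the references.

\section{Model and reduction to level sets}\label{sec:model}

\subsection{The nested logit model}

There are $M$ nests of $N$ products each. Product $j$ of nest $i$ has a known revenue $r_{ij}\in[0,1]$ and an unknown utility $v_{ij}\in(0,C_V]$, where $C_V\ge1$. Nest $i$ has an unknown exponent $\gamma_i\in[0,1]$. A nonempty assortment $S$ in nest $i$ has utility and mean revenue
\[
u_{i,S}=\Bigl(\sum_{j\in S}v_{ij}\Bigr)^{\gamma_i},\qquad
\phi_{i,S}=\frac{\sum_{j\in S}r_{ij}v_{ij}}{\sum_{j\in S}v_{ij}},
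\]
and the empty assortment has utility $0$. In period $t$ the seller displays $S_1,\dots,S_M$. The customer selects nest $i_t=i$ with probability proportional to $u_{i,S_i}$, or makes no purchase ($i_t=0$) with probability proportional to $1$. Within the selected nest she buys $j\in S_i$ with probability proportional to $v_{ij}$.

\subsection{Level sets, arms and offers}

As in Chen et al.\ (2021), the candidates in nest $i$ are the \emph{level sets} $\{j:r_{ij}\ge\theta\}$, including the empty one. Let $K\le N+1$ bound their number in each nest. We call a nonempty level set of a nest an \emph{arm}, so there are at most $MK$ arms. An \emph{offer} is a set $A$ of arms, at most one from each nest. With $u(A)=\sum_{a\in A}u_a$, its expected revenue is
\[
R(A)=\frac{\sum_{a\in A}u_a\phi_a}{1+u(A)}\in[0,1].
\]
Equivalently, for every real $\lambda$,
\begin{equation}\label{eq:linear}
(1+u(A))\,(\lambda-R(A))=\lambda-\sum_{a\in A}u_a(\phi_a-\lambda).
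\end{equation}
Let $R^*=\max_AR(A)$. A policy that makes offer $A_t$ in period $t$ has
\[
\Reg=\E\sum_{t=1}^T\bigl(R^*-R(A_t)\bigr).
\]
By Davis et al.\ (2014), $R^*$ is also the largest expected revenue over arbitrary assortments. This justifies the benchmark and plays no other role below.

\section{The UCB policy and its regret}\label{sec:ucb}

\subsection{The policy}

The following is Algorithm~1 of Chen et al.\ (2021) in our notation. Its input is a number $U\ge\max_au_a$. For each arm $a$, let $m_a$ be the number of its sales so far and $\hat\phi_a$ their average revenue. Let $n_a$ be the number of no-purchases that occurred while $a$ was offered, and put $\hat u_a=m_a/n_a$.

\medskip\noindent\textbf{Algorithm 1.} Repeat the following \emph{epoch} until $T$ periods have passed.
\begin{enumerate}
\item For each arm with $n_a<96L$, set $\bar u_a=U$ and $\bar\phi_a=1$. For every other arm, set
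\[
\bar u_a=\min\Bigl\{U,\ \hat u_a+\sqrt{\frac{96\max(\hat u_a,\hat u_a^2)L}{n_a}}+\frac{144L}{n_a}\Bigr\},\qquad
\bar\phi_a=\min\Bigl\{1,\ \hat\phi_a+\sqrt{\frac L{m_a}}\Bigr\},
\]
with $\bar\phi_a=1$ if $m_a=0$.
\item Choose an offer $A$ maximizing $\bar R(A)=\sum_{a\in A}\bar u_a\bar\phi_a\big/\bigl(1+\sum_{a\in A}\bar u_a\bigr)$.
\item Display $A$ until a no-purchase occurs.
\end{enumerate}

\subsection{Regret analysis}

\begin{theorem}\label{thm:main}
Algorithm 1 satisfies
\begin{equation}\label{eq:main}
\Reg\le102\sqrt{MKTL}+196\,MKUL+483\,MKL\ln T+1.
\end{equation}
\end{theorem}

\begin{corollary}
With $K=N+1$ and $U=NC_V$, we have $\Reg\lesssim\sqrt{MNTL}+MN^2C_VL^2$.
\end{corollary}

Chen et al.\ (2021) define their order notation by letting $T\to\infty$. In that sense \eqref{eq:main} gives their bound \eqref{eq:target} for every $U>0$. For $U\ge1$ it gives \eqref{eq:target} for all $T$ with an absolute constant. Their proof also produces a term of order $MKL\ln T$ and absorbs it into $MKUL^2$. Theorem~\ref{thm:sharp} removes that term, so the constant is absolute for $U<1$ as well.

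We now state the three lemmas, dropping the subscript $a$ when one arm is discussed. The first is a union bound.

\begin{lemma}\label{lem:coin}
With probability at least $1-1/T$, every arm satisfies at all times
\begin{equation}\label{eq:good}
(m+n)\,\kl\Bigl(\frac m{m+n},\frac u{1+u}\Bigr)\le2L,\qquad m(\hat\phi-\phi)^2\le L.
\end{equation}
A left-hand side based on no observations is read as $0$.
\end{lemma}

The other two lemmas are deterministic. One bounds the error of a single arm.

\begin{lemma}\label{lem:arm}
If an arm satisfies \eqref{eq:good} at the start of an epoch, then $\bar u\ge u$, $\bar\phi\ge\phi$, and
\[
\frac{\bar u-u}{1+u}+\bar u(\bar\phi-\phi)\ \le\ w(n):=
\begin{cases}
2U,& n<96L,\\
51\sqrt{uL/n}+483L/n,& n\ge96L.
\end{cases}
\]
\end{lemma}

The last shows that these errors control the loss of the chosen offer.

\begin{lemma}\label{lem:offer}
Suppose $\bar u_a\ge u_a$ and $\bar\phi_a\ge\phi_a$ for all arms. Let $A$ maximize $\bar R$, and put $\lambda=\bar R(A)$ and $e_a=\bar u_a(\bar\phi_a-\lambda)-u_a(\phi_a-\lambda)$. Then
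\[
R^*-R(A)\le\frac{\sum_{a\in A}e_a}{1+u(A)}
\qquad\text{and}\qquad
e_a\le\frac{\bar u_a-u_a}{1+u_a}+\bar u_a(\bar\phi_a-\phi_a).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In period $t$, evaluate $n_a$ and $e_a$ at the start of the current epoch, and let $G_t$ be the event that all arms satisfied \eqref{eq:good} then. These quantities and $A_t$ are determined before period $t$. Given the past, a no-purchase has probability $1/(1+u(A_t))$. Since $\Pr[G_t^c]\le1/T$, the lemmas give
\begin{equation}\label{eq:charge}
\Reg\le1+\E\sum_{t=1}^T\ind_{G_t}\frac{\sum_{a\in A_t}e_a}{1+u(A_t)}
=1+\E\sum_{t:\,i_t=0}\ind_{G_t}\sum_{a\in A_t}e_a,
\end{equation}
and $e_a\le w_a(n_a)$ on $G_t$. Each no-purchase raises $n_a$ by one for every offered arm. So if $\nu_a\le T$ is the final value of $n_a$, arm $a$ contributes to the last sum at most
\begin{equation}\label{eq:sum}
\sum_{n=0}^{\nu_a-1}w_a(n)\le196\,UL+102\sqrt{u_a\nu_aL}+483L\ln T.
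\end{equation}
Here we used $\lceil96L\rceil\le98L$, $\sum_{n=1}^{\nu}n^{-1/2}\le2\sqrt\nu$ and $\sum_{n=2}^T1/n\le\ln T$.

Whenever $a$ is offered, a sale of $a$ is $u_a$ times as likely as a no-purchase. Hence $\E[u_a\nu_a]$ is the expected number of sales of $a$, and $\sum_a\E[u_a\nu_a]\le T$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E\sum_a\sqrt{u_a\nu_a}\le\sqrt{MKT}.
\end{equation}
Summing \eqref{eq:sum} over the arms proves \eqref{eq:main}.
\end{proof}

\section{A sharper regret bound}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
For all $M,K,T$ and every $U\ge\max_au_a$, Algorithm 1 satisfies
\[
\Reg\lesssim\sqrt{MKTL}+MKUL.
\]
\end{theorem}

We have to avoid summing the term $L/n$ of $w(n)$. It matters only for arms that have rarely sold. Call an arm \emph{cold} if $m_a\le L$, and define
\[
c(n)=\Bigl(\frac1U+\frac nL\Bigr)^{-1},\qquad c_a=c(n_a)\,\ind\{a\text{ is cold}\}.
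\]
Note that $\frac12\min\{U,L/n\}\le c(n)\le\min\{U,L/n\}$. For an epoch with offer $A$, put
\[
\lambda=\bar R(A),\qquad A'=\{a\in A:n_a\ge96L\},\qquad \xi=(1-\lambda)\sum_{a\in A'}c_a,
\]
all evaluated at the start of the epoch.

\begin{lemma}\label{lem:cold}
If all arms satisfy \eqref{eq:good} at the start of an epoch, then $e_a\lesssim\sqrt{u_aL/n_a}+(1-\lambda)c_a$ for every $a\in A'$.
\end{lemma}

Cold arms have $\bar\phi_a=1$, so when their total weight is large they push $\lambda$ close to $1$. The next lemma exploits this.

\begin{lemma}\label{lem:potential}
On every sample path, the sum of $\xi^2$ over the epochs that end in a no-purchase is at most $2MKL$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Return to \eqref{eq:charge}. The terms with $n_a<96L$ total at most $196MKUL$, as before. Apply Lemma~\ref{lem:cold} to the others. The square roots sum to at most $2\sum_a\sqrt{u_a\nu_aL}$, whose expectation is at most $2\sqrt{MKTL}$ by \eqref{eq:cs}. There are at most $T$ epochs, so Lemma~\ref{lem:potential} and Cauchy--Schwarz give $\sum\xi\le\sqrt{2MKTL}$. Finally, $1\lesssim\sqrt{MKTL}$.
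\end{proof}

\section{Conclusions}\label{sec:concl}

The regret bound of Chen et al.\ (2021) follows from Hoeffding's inequality, one calculation per arm, and the identity \eqref{eq:linear}. The same policy also satisfies a bound whose second term is smaller by a logarithmic factor.

Two questions are left untouched. One is the factor $\sqrt N$ between the upper bound and the $\Omega(\sqrt{MT})$ lower bound stated in that paper. The other is whether the term $MKUL$, which in our analysis comes only from the first $\lceil96L\rceil$ epochs of each arm, can be avoided by a policy that may interrupt an epoch.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-bandit: A dynamic learning approach to assortment selection. \emph{Operations Research} 67(5):1453--1485.
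\item Chen X, Dai S, Lyu J, Zhou Y (2026) Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238.
\item Chen X, Shi C, Wang Y, Zhou Y (2021) Dynamic assortment planning under nested logit models. \emph{Production and Operations Management} 30(1):85--102. arXiv:1806.10410.
\item Davis JM, Gallego G, Topaloglu H (2014) Assortment optimization under variants of the nested logit model. \emph{Operations Research} 62(2):250--273.
\item Hoeffding W (1963) Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58(301):13--30.
\item Rusmevichientong P, Shen ZJM, Shmoys DB (2010) Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. \emph{Operations Research} 58(6):1666--1680.
\item Saha A, Gaillard P (2024) Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. arXiv:2402.18917.
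\item Tsybakov AB (2009) \emph{Introduction to Nonparametric Estimation} (Springer, New York).
\end{list}

\appendix
\section*{Proofs of Statements}

\section{Proof of Lemma~\ref{lem:coin}}

We use the two-sided form of Theorem~1 of Hoeffding (1963). If $\bar X$ is the average of $s$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, and $x>0$, then each of the events $s\,\kl(\bar X,\mu)>x$ and $2s(\bar X-\mu)^2>x$ has probability at most $2e^{-x}$.

Fix an arm. Call a period a \emph{trial} if the arm is offered and the customer either buys from it or buys nothing. Whatever the past and the rest of the offer, a trial is a sale with probability $u/(1+u)$, and the product sold has a fixed distribution with mean revenue $\phi$. We may therefore generate the process by drawing an i.i.d.\ sequence of coins and an i.i.d.\ sequence of products in advance, then reading the next coin at each trial and the next product at each sale.

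Now $m/(m+n)$ is the average of the first $m+n$ coins, and $\hat\phi$ is the average revenue of the first $m$ products. Apply Hoeffding's bounds with $x=2L$ to every length $s\le T$. The arm ever violates \eqref{eq:good} with probability at most $4Te^{-2L}$. The sum over arms is at most $4MKTe^{-2L}\le1/T$. \qed

\section{Proof of Lemma~\ref{lem:arm}}

For $n<96L$ we have $\bar u=U$ and $\bar\phi=1$, and the claims are immediate. Otherwise put
\[
\epsilon=\sqrt{L/n}\le1/\sqrt{96},\qquad y=\sqrt{\hat u},\qquad z=\sqrt u,\qquad h=\max(y,y^2).
\]
The policy adds $b=\sqrt{96}\,\epsilon h+144\epsilon^2$ to $\hat u$ and $\epsilon/y$ to $\hat\phi$, where $\epsilon/0=\infty$.

The two probabilities in \eqref{eq:good} are $q=y^2/(1+y^2)$ and $p=z^2/(1+z^2)$. Let $\beta=\sqrt{qp}+\sqrt{(1-q)(1-p)}$. By Jensen's inequality,
\[
\kl(q,p)\ge-\ln\beta^2\ge1-\beta^2=\frac{(y-z)^2}{(1+y^2)(1+z^2)}.
\]
Since $m+n=n(1+y^2)$, Eq.~\eqref{eq:good} yields $d:=|y-z|\le\sqrt2\,\epsilon(1+z)$. Using $\sqrt2\,\epsilon<0.15$ together with $z\le y+d$ and $y\le z+d$, we get
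\begin{equation}\label{eq:roots}
d\le2\epsilon(1+y),\qquad y\le\tfrac32(z+\epsilon)\le1+z^2.
\end{equation}

\emph{The utility.} By the first bound in \eqref{eq:roots},
\[
|\hat u-u|\le2yd+d^2\le4\epsilon(y+y^2)+8\epsilon^2(1+y^2)\le(8+8\epsilon)\epsilon h+8\epsilon^2\le b.
\]
As $u\le U$, this gives $u\le\bar u\le u+2b$. The second bound in \eqref{eq:roots} gives $h\le y(1+u)$, so
\[
\frac{\bar u-u}{1+u}\le20\epsilon y+288\epsilon^2.
\]

\emph{The revenue.} By \eqref{eq:good}, $|\hat\phi-\phi|\le\epsilon/y$ when $m>0$. Hence in all cases $0\le\bar\phi-\phi\le\min\{1,2\epsilon/y\}$. Also
\begin{equation}\label{eq:ubar}
\bar u\le y^2+b\le2y^2+10\epsilon y+144\epsilon^2.
\end{equation}
Use $\bar\phi-\phi\le2\epsilon/y$ on the first term and $\bar\phi-\phi\le1$ on the others to obtain
\[
\bar u(\bar\phi-\phi)\le14\epsilon y+144\epsilon^2.
\]
The two errors total at most $34\epsilon y+432\epsilon^2$. By \eqref{eq:roots} this is at most $51\epsilon z+483\epsilon^2=w(n)$. \qed

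\section{Proof of Lemma~\ref{lem:offer}}

By \eqref{eq:linear}, every offer $B$ has $\sum_{a\in B}u_a(\phi_a-R^*)\le R^*$, with equality for an optimal offer $A^*$. No term of the sum for $A^*$ is negative, since dropping that arm would raise the sum above $R^*$. Passing to $\bar u_a,\bar\phi_a$ therefore decreases no term, and \eqref{eq:linear} for the barred parameters gives $\bar R(A^*)\ge R^*$. Hence $\lambda\ge R^*$.

The barred identity at $A$ reads $\lambda=\sum_{a\in A}\bar u_a(\bar\phi_a-\lambda)$. Substituting it into \eqref{eq:linear} gives $(1+u(A))(\lambda-R(A))=\sum_{a\in A}e_a$, and the first claim follows. For the second, write
\[
e_a=(\bar u_a-u_a)(\phi_a-\lambda)+\bar u_a(\bar\phi_a-\phi_a).
\]
Since $\{a\}$ is an offer, $\phi_a-\lambda\le\phi_a-R(\{a\})=\phi_a/(1+u_a)\le1/(1+u_a)$. \qed

\section{Proof of Lemma~\ref{lem:cold}}

Keep the notation of the proof of Lemma~\ref{lem:arm}. If $u\ge\epsilon^2/50$, then $e_a\le w(n)\lesssim\epsilon\sqrt u$ by Lemmas~\ref{lem:arm} and~\ref{lem:offer}.

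Suppose $u<\epsilon^2/50$. Then the arm is cold. Indeed, $m>L$ would give $q>L/(L+n)\ge\epsilon^2/2>25p$. Since $(1-q)\ln\frac{1-q}{1-p}\ge(1-q)\ln(1-q)\ge-q$, we would have
\[
(m+n)\,\kl(q,p)\ge m(\ln25-1)>2L,
\]
contrary to \eqref{eq:good}. So $y\le\epsilon$, and \eqref{eq:ubar} gives $\bar u\le\min\{U,156\epsilon^2\}\le312c_a$. As $0\le\lambda\le1$,
\[
e_a\le(1-\lambda)\bar u+u\le312(1-\lambda)c_a+\epsilon\sqrt u.
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:potential}}

Let $\Phi=1+K^{-1}\sum_ac_a$, summed over all arms at the start of an epoch. A cold arm has $\bar\phi_a=1$ and $\bar u_a\ge c_a$. From each nest that contains a cold arm, take one with the largest $c_a$. The resulting offer $B$ has $\sum_{a\in B}\bar u_a\ge\Phi-1$. Therefore $\lambda\ge\bar R(B)\ge1-1/\Phi$.

No $c_a$ ever increases. If the epoch ends in a no-purchase, then $c_a$ falls by at least $c_a^2/(2L)$ for each $a\in A'$, because
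\[
c(n)-c(n+1)=\frac{c(n)c(n+1)}L\ge\frac{c(n)^2}{2L}\qquad(n\ge1).
\]
Let $\Phi'\le\Phi$ be the value after the epoch. Since $|A'|\le M$, Cauchy--Schwarz gives
\[
\xi^2\le\frac M{\Phi^2}\sum_{a\in A'}c_a^2\le2MKL\,\frac{\Phi-\Phi'}{\Phi^2}\le2MKL\Bigl(\frac1{\Phi'}-\frac1\Phi\Bigr).
\]
The right-hand side telescopes over the epochs, and $0<1/\Phi\le1$ throughout. \qed

\end{document}
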